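\documentclass[final]{siamltex}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\vb}{\vec{\beta}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RE}{\mathrm{Re}}
\newcommand{\IM}{\mathrm{Im}}
\newtheorem{remark}[theorem]{Remark}
\title{A Short Proof of Spectral Equivalence and Proper Clustering for the
Preconditioned HSS Method with Linear Finite Elements\thanks{January 2027.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Russo and Tablino Possio studied a diagonally scaled discrete Laplacian as a preconditioner for
linear Finite Element approximations of coercive convection-diffusion problems with Dirichlet
conditions. Their main result states that, on a uniform mesh of the square and for smooth
coefficients, the preconditioned Hermitian part has uniformly bounded, uniformly positive spectrum
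with a proper cluster at $1$, and the preconditioned skew-Hermitian part has uniformly bounded
spectrum with a proper cluster at $0$. We derive all these claims from one elementary estimate on
a triangle and the Poincar\'e inequalities. The proof needs no asymptotic expansion of the matrix
entries and no Toeplitz theory. It gives explicit constants, and it applies to shape-regular meshes
of a polygon whenever the coefficients are Lipschitz, the diffusion is uniformly positive, and the
convective field has nonnegative divergence.
\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{SPECTRAL EQUIVALENCE AND CLUSTERING FOR THE PHSS METHOD}{SPECTRAL EQUIVALENCE AND CLUSTERING FOR THE PHSS METHOD}

\section{Introduction} \label{sec:intro}
This note concerns the linear systems produced by linear Finite Elements (FE) for the planar problem
\begin{equation} \label{eq:model}
\left\{
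\begin{array}{ll}
\mathrm{div}\,(-a\nabla u+\vb u)=f & \textrm{in } \Omega,\\
u=0 & \textrm{on } \partial\Omega.
\end{array}
\right.
\end{equation}
They can be solved by the Hermitian/Skew-Hermitian splitting method \cite{BGN} in its
preconditioned form (PHSS) \cite{BGST}. Russo and Tablino Possio \cite{RT} choose as preconditioner
$P_n$ the stiffness matrix of the Laplacian, scaled symmetrically so that its diagonal agrees with
that of the diffusion matrix. This choice comes from earlier work on pure diffusion \cite{S99,ST01}.

Let $A_n$ be the FE matrix. The main result of \cite{RT}, stated there in two parts as Theorems 5.3
and 5.5, assumes a uniform mesh of $(0,1)^2$, a positive $a\in C^2(\overline\Omega)$, and
$\vb\in C^1(\overline\Omega)$ with $\mathrm{div}\,\vb\ge0$. It says that $\RE(A_n)$ and $P_n$ are
spectrally equivalent, that $\{P_n^{-1}\RE(A_n)\}$ is properly clustered at $1$, and that
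$\{P_n^{-1}\IM(A_n)\}$ is spectrally bounded and properly clustered at $0$. A mesh-independent
bound on the number of PHSS iterations follows.

The proof in \cite{RT} has three ingredients. The Hermitian part is handled by a second order
expansion of the scaled stiffness matrix, imported from \cite{ST01}, in which the first order terms
cancel by symmetry of the mesh. The skew-Hermitian part is split into $2\times2$ blocks, which are
majorized one by one as in \cite{BGST}. Both parts then require the behavior of the small
eigenvalues of a two-level Toeplitz matrix. The same scheme was carried over to equilateral meshes
in \cite{RST}, where unstructured meshes and less regular coefficients are treated only
numerically. A preconditioner of this type has recently been used under the name Green--Jacobi
\cite{LPB}, with a one-dimensional analysis for $C^2$ data modeled on \cite{S99}.

We show that none of the three ingredients is needed. The diagonal scaling sends an FE function $u$
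to another FE function $w$, and a direct computation gives
\[
\|\sqrt a\,\nabla u-\nabla w\|_{L^2}\le \mathrm{const}\cdot\|u\|_{L^2}.
\]
Hence the quadratic form of $A_n-P_n$ is $O(\|w\|_{L^2}\|\nabla w\|_{L^2})$, whereas that of $P_n$
is $\|\nabla w\|_{L^2}^2$. The ratio is small as soon as $w$ has zero mean on each cell of a fine
enough grid of squares, and this is a number of linear conditions that does not depend on the mesh.
Taking real and imaginary parts gives both clusters at once. Since no cancellation is used, the
argument also covers Lipschitz coefficients and shape-regular meshes of any polygon.

The ideas behind the proof are classical. The substitution $w=\sqrt a\,u$ as a route to fast Poisson
solvers is due to Concus and Golub \cite{CG}. The displayed estimate is an elementary relative of
superapproximation \cite{NS}, also known as the discrete commutator property \cite{Be}. Counting
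eigenvalues by means of small squares goes back to Weyl and Courant \cite[Chapter VI]{CH}. The
principle that lower order terms give mesh-independent superlinear convergence underlies the theory
of compact-equivalent operators \cite{K,AK}. That theory treats Galerkin matrices of a fixed
preconditioning operator, and $P_n$ is not given in this form. Our contribution is to observe that
the first order estimate above is enough to apply the same principle to $P_n$. No theorem from these
works is used below.

The note is organized as follows. Section \ref{sec:fem} fixes the assumptions, and section
\ref{sec:phss} recalls the PHSS iteration. Section \ref{sec:prec} defines the preconditioner and
proves the basic estimate. Section \ref{sec:spectral} contains the main theorem, followed by remarks
on quadrature and on the number of outliers. Section \ref{sec:concl} draws the consequences for the
solvers. The whole proof of the main result consists of Lemma \ref{lem:key} and the three steps of
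Theorem \ref{th:main}.

\section{Finite Element setting} \label{sec:fem}
Let $\Omega\subset\mathbb{R}^2$ be a polygonal domain contained in a square $Q_0$ of side $\ell$.
The coefficients are real and satisfy
\begin{equation} \label{eq:coeff}
\left\{
\begin{array}{l}
a \textrm{ is Lipschitz on } \overline\Omega \textrm{ with constant } L, \quad a\ge a_0>0,\\
\vb \textrm{ is Lipschitz on } \overline\Omega, \quad |\vb|\le\beta_\infty, \quad
\mathrm{div}\,\vb\ge0 \textrm{ a.e.}
\end{array}
\right.
\end{equation}
Let $\{\mathcal{T}_h\}$ be a sequence of conforming triangulations of $\Omega$, with
$h_K=\mathrm{diam}(K)$ and $h=\max_K h_K\to0$. We denote by $\varphi_1,\dots,\varphi_n$, $n=n(h)$,
the piecewise linear hat functions of the internal nodes, and by $\omega_i$ the support of
$\varphi_i$. We assume that, for a constant $\sigma$,
\begin{equation} \label{eq:mesh}
\mathrm{diam}(\omega_i)\,\|\nabla\varphi_i\|_{L^\infty}\le\sigma
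\quad\textrm{for all } i \textrm{ and } h.
\end{equation}
The uniform mesh of \cite{RT}, made of equal squares cut by parallel diagonals, satisfies
(\ref{eq:mesh}) with $\sigma=4$. The condition holds for every shape-regular family, that is,
whenever all angles are bounded away from zero. Indeed, a bounded number of triangles then meet at
each node, and all their sides and heights are comparable.

The FE system is $A_n\x=\mathbf{b}$, where $A_n=\Theta_n(a)+\Psi_n(\vb)$ and
\begin{equation} \label{eq:entries}
(\Theta_n(a))_{ij}=\int_\Omega a\,\nabla\varphi_i\cdot\nabla\varphi_j,\qquad
(\Psi_n(\vb))_{ij}=-\int_\Omega(\vb\cdot\nabla\varphi_i)\,\varphi_j .
\end{equation}
Integrals are evaluated exactly, except in Remark \ref{rem:quad}.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm of complex scalar or vector functions, and we extend
functions in $H_0^1(\Omega)$ by zero. We use the two standard Poincar\'e inequalities
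\begin{align}
\|v\|&\le \ell\,\|\nabla v\|, && v\in H_0^1(\Omega), \label{eq:P1}\\
\|v\|_{L^2(Q)}&\le \delta\,\|\nabla v\|_{L^2(Q)}, && v\in H^1(Q),\ \textstyle\int_Q v=0, \label{eq:P2}
\end{align}
where $Q$ is a square of side $\delta$. They follow, with a factor $\pi$ to spare, from the sine
expansion on $Q_0$ and the cosine expansion on $Q$, respectively.

\section{The preconditioned HSS iteration} \label{sec:phss}
Put $\RE(A_n)=(A_n+A_n^H)/2$ and $\IM(A_n)=(A_n-A_n^H)/(2\ii)$. For $\alpha>0$ and a Hermitian
positive definite matrix $P_n$, one PHSS step is
\begin{equation} \label{eq:phss}
\left\{
\begin{array}{lcl}
(\alpha P_n+\RE(A_n))\,\x^{k+\frac12}&=&(\alpha P_n-\ii\,\IM(A_n))\,\x^k+\mathbf{b},\\
(\alpha P_n+\ii\,\IM(A_n))\,\x^{k+1}&=&(\alpha P_n-\RE(A_n))\,\x^{k+\frac12}+\mathbf{b}.
\end{array}
\right.
\end{equation}
The following estimate, essentially that of \cite{BGN,BGST}, explains which spectral information is
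needed. We write $\|\x\|_{P_n}^2=\x^HP_n\x$.

\begin{proposition} \label{prop:phss}
Suppose that the eigenvalues of $P_n^{-1}\RE(A_n)$ lie in $[c,1+C]$, with $c>0$, and those of
$P_n^{-1}\IM(A_n)$ lie in $[-C,C]$. Then, with $\x^*=A_n^{-1}\mathbf{b}$,
\[
\|\x^k-\x^*\|_{P_n}\le\sqrt{1+C^2/\alpha^2}\;q^k\,\|\x^0-\x^*\|_{P_n},\qquad
q=\max_{c\le\lambda\le1+C}\frac{|\alpha-\lambda|}{\alpha+\lambda}<1 .
\]
\end{proposition}
\begin{proof}
Consider the Hermitian matrices
\begin{equation} \label{eq:HS}
H=P_n^{-1/2}\RE(A_n)P_n^{-1/2},\qquad S=P_n^{-1/2}\IM(A_n)P_n^{-1/2},
\end{equation}
and set $\mathbf{z}^k=(\alpha I+\ii S)P_n^{1/2}(\x^k-\x^*)$. By (\ref{eq:phss}),
\[
\mathbf{z}^{k+1}=\left[(\alpha I-H)(\alpha I+H)^{-1}\right]
\left[(\alpha I-\ii S)(\alpha I+\ii S)^{-1}\right]\mathbf{z}^k .
\]
The first bracket has spectral norm at most $q$, and the second is unitary. The claim follows
because the singular values of $\alpha I+\ii S$ lie in $[\alpha,\sqrt{\alpha^2+C^2}]$.
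\end{proof}

\section{Preconditioning as a change of unknown} \label{sec:prec}
The preconditioner of \cite{RT} is
\begin{equation} \label{eq:P}
P_n=D_n^{1/2}\,\Theta_n(1)\,D_n^{1/2},\qquad D_n=\mathrm{diag}(d_1,\dots,d_n),\qquad
d_i=\frac{\int_\Omega a\,|\nabla\varphi_i|^2}{\int_\Omega|\nabla\varphi_i|^2}.
\end{equation}
It is symmetric positive definite. From now on, each $\x\in\mathbb{C}^n$ is associated with the two
functions
\[
u=\sum_{i=1}^n x_i\varphi_i,\qquad w=\sum_{i=1}^n\sqrt{d_i}\,x_i\varphi_i
\]
in $H_0^1(\Omega)$. By (\ref{eq:entries}) and (\ref{eq:P}),
\begin{equation} \label{eq:forms}
\x^HA_n\x=\|\sqrt a\,\nabla u\|^2-\int_\Omega u\,\vb\cdot\nabla\bar u,\qquad
\x^HP_n\x=\|\nabla w\|^2 .
\end{equation}

\begin{lemma} \label{lem:key}
Under the assumptions \emph{(\ref{eq:coeff})} and \emph{(\ref{eq:mesh})}, for every
$\x\in\mathbb{C}^n$,
\[
\|\sqrt a\,\nabla u-\nabla w\|\le\frac{3L\sigma}{\sqrt{a_0}}\,\|u\|,\qquad
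\|u\|\le\frac{2}{\sqrt{a_0}}\,\|w\| .
\]
\end{lemma}
\begin{proof}
A linear function $v$ with values $v_1,v_2,v_3$ at the vertices of a triangle $K$ satisfies
$\int_K|v|^2=\frac{|K|}{12}\left(\sum|v_i|^2+|\sum v_i|^2\right)$. Hence
\begin{equation} \label{eq:mass}
\frac{|K|}{12}\sum|v_i|^2\le\int_K|v|^2\le\frac{|K|}{3}\sum|v_i|^2 .
\end{equation}
The number $d_i$ is a weighted mean of $a$ over $\omega_i$, so $d_i\ge a_0$. The upper bound in
(\ref{eq:mass}) for $u$ and the lower bound for $w$ then give $\int_K|u|^2\le(4/a_0)\int_K|w|^2$.
Summing over $K$ proves the second inequality.

Being such a mean, $d_i$ also satisfies $|a-d_i|\le L\,\mathrm{diam}(\omega_i)$ on $\omega_i$. Thus,
in the identity
\[
\sqrt a\,\nabla u-\nabla w=\sum_{i=1}^n x_i\,(\sqrt a-\sqrt{d_i})\,\nabla\varphi_i ,
\]
the vector multiplying $x_i$ has length at most $L\sigma/(2\sqrt{a_0})$, by (\ref{eq:mesh}). On a
triangle $K$ only the internal vertices $i$ of $K$ contribute, and there are at most three of them.
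The Cauchy--Schwarz inequality and (\ref{eq:mass}) yield
\[
\int_K|\sqrt a\,\nabla u-\nabla w|^2\le\frac{3L^2\sigma^2}{4a_0}\,|K|\sum_{i\in K}|x_i|^2
\le\frac{9L^2\sigma^2}{a_0}\int_K|u|^2 .
\]
Summing over $K$ proves the first inequality.
\end{proof}

\section{Spectral analysis and clustering properties on shape-regular meshes} \label{sec:spectral}
The notion of cluster is the one used in \cite{RT}.

\begin{definition}
A sequence of matrices with real eigenvalues is \emph{properly clustered} at $p$ if, for each
$\varepsilon>0$, the number of eigenvalues outside $(p-\varepsilon,p+\varepsilon)$, counted with
multiplicity, is bounded along the sequence. These eigenvalues are called \emph{outliers}.
\end{definition}

The next statement contains Theorems 5.3 and 5.5 of \cite{RT}.

\begin{theorem} \label{th:main}
Let $A_n$ and $P_n$ be defined by \emph{(\ref{eq:entries})} and \emph{(\ref{eq:P})}. Assume
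\emph{(\ref{eq:coeff})} and \emph{(\ref{eq:mesh})}, and put
\[
\kappa=1+\frac{6L\sigma\ell}{a_0},\qquad C=\frac{2\kappa\ell\,(6L\sigma+\beta_\infty)}{a_0}.
\]
Then, for every $n$ and every $\varepsilon>0$:
\begin{enumerate}
\item[{\rm 1.}] the eigenvalues of $P_n^{-1}\RE(A_n)$ lie in $[\kappa^{-2},1+C]$, and at most
$8C^2/\varepsilon^2$ of them lie outside $(1-\varepsilon,1+\varepsilon)$;
\item[{\rm 2.}] the eigenvalues of $P_n^{-1}\IM(A_n)$ lie in $[-C,C]$, and at most
$8C^2/\varepsilon^2$ of them lie outside $(-\varepsilon,\varepsilon)$.
\end{enumerate}
In particular, the two sequences are properly clustered at $1$ and at $0$, respectively.
\end{theorem}
\begin{proof}
\emph{Step 1: the lower bound.}
By (\ref{eq:P1}) and the second inequality of Lemma \ref{lem:key},
\[
\|u\|\le\frac{\ell}{\sqrt{a_0}}\,\|\sqrt a\,\nabla u\|\qquad\textrm{and}\qquad
\|u\|\le\frac{2\ell}{\sqrt{a_0}}\,\|\nabla w\| .
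\]
The first inequality of the lemma and the triangle inequality therefore give
\begin{equation} \label{eq:equiv}
\kappa^{-1}\|\nabla w\|\le\|\sqrt a\,\nabla u\|\le\kappa\,\|\nabla w\| .
\end{equation}
Integration by parts shows that
\begin{equation} \label{eq:green}
-\RE\int_\Omega u\,\vb\cdot\nabla\bar u=-\frac12\int_\Omega\vb\cdot\nabla|u|^2
=\frac12\int_\Omega(\mathrm{div}\,\vb)\,|u|^2\ge0 .
\end{equation}
So, by (\ref{eq:forms}), $\x^H\RE(A_n)\x\ge\|\sqrt a\,\nabla u\|^2\ge\kappa^{-2}\,\x^HP_n\x$.

\emph{Step 2: the difference $A_n-P_n$ is of lower order.}
We subtract the two forms in (\ref{eq:forms}), factor the difference of squares, and apply Lemma
\ref{lem:key} and (\ref{eq:equiv}):
\begin{align}
|\x^H(A_n-P_n)\x|
&\le\|\sqrt a\,\nabla u-\nabla w\|\left(\|\sqrt a\,\nabla u\|+\|\nabla w\|\right)
+\beta_\infty\|u\|\,\|\nabla u\| \nonumber\\
&\le\frac{\kappa\,(6L\sigma+\beta_\infty)}{\sqrt{a_0}}\,\|u\|\,\|\nabla w\|
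\ \le\ \frac{C}{\ell}\,\|w\|\,\|\nabla w\| . \label{eq:key}
\end{align}
Let $B$ be either of the Hermitian matrices $\RE(A_n)-P_n$ and $\IM(A_n)$. Then $\x^HB\x$ is the real
or the imaginary part of $\x^H(A_n-P_n)\x$, so it obeys the bound (\ref{eq:key}). By (\ref{eq:P1}),
$|\x^HB\x|\le C\,\x^HP_n\x$. Hence the eigenvalues of $P_n^{-1}B$ lie in $[-C,C]$, which together
with Step 1 proves both inclusions.

\emph{Step 3: the clusters.}
Divide $Q_0$ into $m^2$ squares of side $\ell/m$, without regard to the mesh. Let $W_m$ be the space
of all $\x$ for which $w$ has zero integral on each of these squares. Its codimension in
$\mathbb{C}^n$ is at most $m^2$. For $\x\in W_m$, applying (\ref{eq:P2}) on each square gives
$\|w\|\le(\ell/m)\|\nabla w\|$, and so
\[
|\x^HB\x|\le\frac{C}{m}\,\x^HP_n\x,\qquad \x\in W_m .
\]
The matrix $P_n^{-1}B$ has a $P_n$-orthonormal basis of eigenvectors. By the last inequality, the
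span of those with eigenvalue greater than $C/m$ meets $W_m$ only in $0$, so there are at most $m^2$
of them. Likewise, at most $m^2$ eigenvalues are smaller than $-C/m$.

If $\varepsilon>C$, there are no outliers by Step 2. Otherwise take
$m=\lfloor C/\varepsilon\rfloor+1\le2C/\varepsilon$. Then $C/m<\varepsilon$, and at most
$2m^2\le8C^2/\varepsilon^2$ eigenvalues of $P_n^{-1}B$ lie outside $(-\varepsilon,\varepsilon)$.
\end{proof}

The lower bound displayed in the proof of \cite[Theorem 5.3]{RT} is a difference of two constants,
whose positivity requires $\mathrm{div}\,\vb$ to be small. Using the sign in (\ref{eq:green}) avoids
this restriction. The two remarks below are not needed for the theorem. The first covers the
extension to numerical integration stated in \cite[Remarks 5.4 and 5.6]{RT}.

\begin{remark} \label{rem:quad}
{\rm
Suppose that the integrals (\ref{eq:entries}) are computed on each triangle by a rule
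$I_K(g)=|K|\sum_r\rho_r\,g(\xi_{r,K})$, with nodes in $K$ and fixed real weights of sum $1$. This
includes the barycentric and the vertex rules. Then Theorem \ref{th:main} holds, with other
mesh-independent constants, for all sufficiently small $h$.

To prove this, put $\Lambda=\sum_r|\rho_r|$. Since gradients are constant on triangles, the computed
diffusion matrix and preconditioner are the exact ones for the coefficient $\tilde a$ given by
$\tilde a|_K=I_K(a)/|K|$. On $K$ we have $|\tilde a-a|\le\Lambda Lh_K$. Thus $\tilde a\ge a_0/2$ for
small $h$, and the oscillation of $\tilde a$ on $\omega_i$ is at most
$(1+2\Lambda)L\,\mathrm{diam}(\omega_i)$. A lower bound and an oscillation bound of this kind are the
only properties of $a$ used above.

The computed convection matrix satisfies
$\x^H\widetilde\Psi_n\x=-\sum_K I_K(u\vb)\cdot\nabla\bar u|_K$. By (\ref{eq:mass}),
$|K|\max_K|u|^2\le12\int_K|u|^2$. Moreover, if $L_\beta$ is the Lipschitz constant of $\vb$, the
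oscillation of $u\vb$ on $K$ is at most $h(\beta_\infty|\nabla u|+L_\beta\max_K|u|)$. The
Cauchy--Schwarz inequality and (\ref{eq:P1}) now give
\begin{align*}
|\x^H\widetilde\Psi_n\x|&\le\sqrt{12}\,\Lambda\beta_\infty\,\|u\|\,\|\nabla u\|,\\
|\x^H(\widetilde\Psi_n-\Psi_n(\vb))\x|&\le\Lambda h\,(\beta_\infty+\sqrt{12}\,L_\beta\ell)\,\|\nabla u\|^2 .
\end{align*}
The first estimate is what Step 2 needs. The second, with (\ref{eq:green}), gives
$\RE(\x^H\widetilde\Psi_n\x)\ge-\frac12\|\sqrt{\tilde a}\,\nabla u\|^2$ for small $h$, so Step 1 holds
with an extra factor $1/2$. Step 3 is unchanged.

The finitely many remaining meshes only affect the constants, provided that the computed $\RE(A_n)$
and $P_n$ are positive definite on them, as the statement of \cite[Theorem 5.3]{RT} presupposes.
}
\end{remark}

\begin{remark} \label{rem:count}
{\rm
The theorems of \cite{RT} state no dependence of the number of outliers on $\varepsilon$, but a count
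of order $\varepsilon^{-1}$ occurs in their proofs. We compare it with ours on the uniform mesh of
$(0,1)^2$.

For the Hermitian part and $a\in C^2(\overline\Omega)$, the order $\varepsilon^{-1}$ is recovered by
adding the symmetry argument of \cite{ST01} to Step 3. The entry $(i,j)$ of $\Theta_n(a)-P_n$ vanishes
unless the nodes $z_i,z_j$ are horizontal or vertical neighbors. In that case it equals
$\sqrt{d_id_j}$ minus the mean of $a$ over the two triangles sharing the edge $z_iz_j$. Let $z$ be
the midpoint of this edge. By central symmetry, the mean is $a(z)+O(h^2)$ and $d_i=a(z_i)+O(h^2)$,
while $a(z_i)a(z_j)=a(z)^2+O(h^2)$. Hence $\|\Theta_n(a)-P_n\|_2=O(h^2)$. With (\ref{eq:mass}) and
(\ref{eq:green}), this gives $|\x^H(\RE(A_n)-P_n)\x|=O(\|w\|^2)$. So $C/m$ becomes $O(m^{-2})$ in
Step 3, and there are $O(\varepsilon^{-1})$ outliers.

For the skew-Hermitian part, the order $\varepsilon^{-2}$ cannot be improved. Take $a=1$ and
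$\vb=(1,0)^T$. Let $v$ range over the complex span of $\sin(\pi j_1y_1)\sin(\pi j_2y_2)$,
$1\le j_1,j_2\le k$, so that $\|\nabla v\|\le t\|v\|$ with $t=\sqrt2\,\pi k$. The functions
$U=e^{2\ii ty_1}v$ form a space of dimension $k^2$ on which
\[
\IM\left(-\int_\Omega U\,\partial_1\bar U\right)\ge2t\|v\|^2-\|v\|\,\|\nabla v\|\ge t\|v\|^2
\ge\frac{\|\nabla U\|^2}{9t}.
\]
On this finite-dimensional space of smooth functions, nodal interpolation converges uniformly to the
identity in the $H^1$ norm. By the Courant--Fischer theorem, $P_n^{-1}\IM(A_n)$ therefore has at
least $k^2$ eigenvalues greater than $1/(10t)$ on all sufficiently fine meshes.
}
\end{remark}

\section{Complexity issues and perspectives} \label{sec:concl}
Assume (\ref{eq:coeff}) and (\ref{eq:mesh}), and fix $\alpha>0$. By Theorem \ref{th:main} and
Proposition \ref{prop:phss}, the number of PHSS steps needed to reduce the $P_n$-norm of the error by
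a given factor is bounded independently of the mesh. This is the optimality of the iteration count
obtained in \cite{RT}.

The superlinear convergence of the inner solvers follows by the usual polynomial argument
(cf.\ \cite{W}). In the notation (\ref{eq:HS}), the symmetrically preconditioned inner matrices are
$\alpha I+H$ and $\alpha I+\ii S$. Both are normal, with eigenvalues $\mu_j$ of modulus at least
$\alpha$. Order these by decreasing distance from the cluster point $p$, which is $\alpha+1$ in the
first case and $\alpha$ in the second. Theorem \ref{th:main} gives $|\mu_j-p|\le C\sqrt{8/j}$. For
$i>j$ we have $|\mu_j-\mu_i|\le2|\mu_j-p|$, and therefore, for $k\le n$,
\[
\max_i\prod_{j=1}^k\left|1-\frac{\mu_i}{\mu_j}\right|\le\frac{(6C/\alpha)^k}{\sqrt{k!}} .
\]
By the minimization properties of the two methods, the right-hand side bounds the relative energy
norm error after $k$ Conjugate Gradient steps for the first matrix, and the relative Euclidean
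residual after $k$ GMRES steps for the second. As in \cite{RT}, the work in each step consists of
sparse products, diagonal scalings, and a solve with $\Theta_n(1)$. Its cost depends on the Poisson
solver available for the mesh, which we do not analyze.

Theorem \ref{th:main} also applies to several cases that \cite{RT} examines only numerically: the
coefficients $e^{y_1+|y_2-1/2|^{3/2}}$ and $e^{y_1+|y_2-1/2|}$, which are Lipschitz but not $C^2$, and
unstructured meshes, as long as their angles stay bounded away from zero. Two limitations remain. The
constant $C$ grows with $\beta_\infty/a_0$, so the bounds are not uniform in the convection-dominated
limit. Discontinuous diffusion coefficients are not covered, and the experiments in \cite{RT} with a
piecewise constant coefficient indicate that both spectral equivalence and the proper cluster at $1$
can then fail.

\begin{thebibliography}{99}

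\bibitem{AK} {\sc O. Axelsson and J. Kar\'atson},
{\em Mesh independent superlinear PCG rates via compact-equivalent operators},
SIAM J. Numer. Anal., 45 (2007), pp.~1495--1516.

\bibitem{BGN} {\sc Z.-Z. Bai, G. H. Golub, and M. K. Ng},
{\em Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems},
SIAM J. Matrix Anal. Appl., 24 (2003), pp.~603--626.

\bibitem{BGST} {\sc D. Bertaccini, G. H. Golub, S. Serra Capizzano, and C. Tablino Possio},
{\em Preconditioned HSS methods for the solution of non-Hermitian positive definite linear systems and
applications to the discrete convection-diffusion equation},
Numer. Math., 99 (2005), pp.~441--484.

\bibitem{Be} {\sc S. Bertoluzza},
{\em The discrete commutator property of approximation spaces},
C. R. Acad. Sci. Paris S\'er. I Math., 329 (1999), pp.~1097--1102.

\bibitem{CG} {\sc P. Concus and G. H. Golub},
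{\em Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations},
SIAM J. Numer. Anal., 10 (1973), pp.~1103--1120.

\bibitem{CH} {\sc R. Courant and D. Hilbert},
{\em Methods of Mathematical Physics, Vol.~I}, Interscience, New York, 1953.

\bibitem{K} {\sc J. Kar\'atson},
{\em Mesh independent superlinear convergence estimates of the conjugate gradient method for some
equivalent self-adjoint operators}, Appl. Math., 50 (2005), pp.~277--290.

\bibitem{LPB} {\sc M. Ladeck\'y, I. Pultarov\'a, F. Bignonnet, I. J\"odicke, J. Zeman, and L. Pastewka},
{\em Jacobi-accelerated FFT-based solver for smooth high-contrast data}, arXiv:2508.02613, 2025.

\bibitem{NS} {\sc J. A. Nitsche and A. H. Schatz},
{\em Interior estimates for Ritz--Galerkin methods}, Math. Comp., 28 (1974), pp.~937--958.

\bibitem{RST} {\sc A. Russo, S. Serra Capizzano, and C. Tablino Possio},
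{\em Optimal preconditioners for Finite Element approximations of convection-diffusion equations on
structured meshes}, arXiv:1209.2259, 2012.

\bibitem{RT} {\sc A. Russo and C. Tablino Possio},
{\em Preconditioned HSS method for Finite Element approximations of convection-diffusion equations},
arXiv:0807.3490, 2008.

\bibitem{S99} {\sc S. Serra},
{\em The rate of convergence of Toeplitz based PCG methods for second order nonlinear boundary value
problems}, Numer. Math., 81 (1999), pp.~461--495.

\bibitem{ST01} {\sc S. Serra Capizzano and C. Tablino Possio},
{\em Finite element matrix sequences: the case of rectangular domains},
Numer. Algorithms, 28 (2001), pp.~309--327.

\bibitem{W} {\sc R. Winther},
{\em Some superlinear convergence results for the conjugate gradient method},
SIAM J. Numer. Anal., 17 (1980), pp.~14--17.

\end{thebibliography}
\end{document}
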